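# Fault-Tolerant Multi-Agent Optimization: A Short Proof of the Su–Vaidya Convergence Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper concerns the minimization of scalar convex cost functions in a synchronous complete network of $n>3f$ agents, at most $f$ of which are Byzantine. Let $\mathcal N$ be the set of non-faulty agents. Su and Vaidya (PODC 2016) proved that their synchronous Byzantine gradient method brings these agents to asymptotic consensus. They also proved that the states approach the set of minimizers of those convex combinations of non-faulty costs in which at least $|\mathcal N|-f$ weights are at least $\frac{1}{2(|\mathcal N|-f)}$.

We give a self-contained proof of this theorem in three short lemmas, for the same algorithm and with the same constants. The proof bounds the trimmed gradient by order statistics and compares them with the gradients at one fixed point. It also needs fewer hypotheses. The costs need only be convex and Lipschitz and attain their minima, so they may be non-smooth. The step sizes need only be non-negative, tend to zero and have an infinite sum.

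### Keywords

Byzantine faults; distributed optimization; approximate agreement; subgradient methods

## 1. INTRODUCTION

In multi-agent optimization, agent $i$ holds a private cost function $h_i$, and the agents exchange messages in order to minimize the average of these functions [2]. A Byzantine agent can misreport its function and can tell different things to different agents. The natural target is then the average over the set $\mathcal N$ of non-faulty agents, but no algorithm can guarantee to minimize it [5].

Su and Vaidya [5, 8] therefore ask for an output

$$x_o\in\operatorname*{argmin}_{x\in\mathbb R}\ \sum_{i\in\mathcal N}\alpha_i h_i(x), \tag{1}$$

where the weights may depend on the execution but must give many agents a substantial share.

**Definition 1** [8]. *A vector $\boldsymbol\alpha=(\alpha_i)_{i\in\mathcal N}$ is $(\beta,\gamma)$-admissible if its entries are non-negative, they sum to $1$, and at least $\gamma$ of them are at least $\beta$.*

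The following limit on $\gamma$ is quoted for context and is not used in our proof.

**Theorem 1** [5]. *In a synchronous system with up to $f$ Byzantine agents, no algorithm can guarantee (1) with $(\beta,\gamma)$-admissible weights if $\beta>0$ and $\gamma>|\mathcal N|-f$.*

The main result of [8], Theorem 2 there, says that the *synchronous Byzantine gradient* method (SBG) asymptotically achieves $\gamma=|\mathcal N|-f$ and $\beta=\frac1{2(|\mathcal N|-f)}$ on a complete network with $n>3f$. Its proof writes each trimmed gradient exactly as an admissible combination of non-faulty gradients. The weights vary with the agent and the iteration, and the gradients are evaluated at different points. The resulting errors must be estimated and summed.

We show that an inequality can replace this exact representation. A trimmed gradient is at least the mean of two order statistics of the non-faulty gradients, and this mean cannot decrease when states move to the right. Hence, whenever all states exceed a point $c$, a single number computed at $c$ bounds every trimmed gradient from below, with no error term.

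Our contributions, for scalar costs on a synchronous complete network with $n>3f$, are the following:

- We prove Theorem 2 of [8] in full, using only counting and basic facts about convex functions of one variable.
- The same proof covers convex Lipschitz costs that attain their minima, with any non-negative step sizes that tend to zero and have an infinite sum. In particular it covers non-smooth costs in this class, a case listed as open in [8]. It extends in a few lines to a closed convex constraint set.

**Organization.** Section 2 fixes the model, and Section 3 reviews earlier proofs and the ideas we take from them. Section 4 states the algorithm and the theorem. Section 5 contains the whole proof. Section 6 treats constraints, and Section 7 compares the two proofs.

## 2. SYSTEM MODEL, ASSUMPTIONS AND NOTATIONS

There are $n>3f$ agents, and every two of them communicate directly in synchronous rounds. At most $f$ agents are faulty, and their behavior is unrestricted. We fix one execution and put

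$$N=|\mathcal N|,\qquad k=N-f.$$

Since $N\ge n-f\ge 2f+1$, we have

$$k\ge f+1\qquad\text{and}\qquad \frac1N>\frac1{2k}. \tag{2}$$

We make two assumptions.

**(A1)** For each $i\in\mathcal N$, the function $h_i:\mathbb R\to\mathbb R$ is convex, is $L$-Lipschitz, and attains its minimum.

**(A2)** The step sizes satisfy $\lambda[t]\ge0$, $\lambda[t]\to0$ and $\sum_{t\ge0}\lambda[t]=\infty$.

Both follow from the hypotheses of [8]. There, each $h_i$ is convex with a non-empty compact set of minimizers, and its derivative is Lipschitz and bounded in magnitude by $L$. The step sizes are non-increasing, with $\sum\lambda[t]=\infty$ and $\sum\lambda^2[t]<\infty$.

For a convex function $h:\mathbb R\to\mathbb R$, we write $h'$ for its right derivative, which is linear in $h$. We use three elementary facts [4, Sections 23–24].

- **(F1)** If $h'(c)=0$, then $c$ minimizes $h$.
- **(F2)** If $h$ has a minimizer $x^*\le c$, then $h'(c)\ge0$.
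- **(F3)** Every subgradient of $h$ at a point $x>c$ is at least $h'(c)$.

In the differentiable setting of [8], "right derivative" and "subgradient" both mean the ordinary derivative.

## 3. RELATED WORK

The problem, the algorithm and the theorem are due to Su and Vaidya. The proof in [8] defers several steps to technical reports, including [6]. Constraints and directed networks are studied in [7], and a later journal treatment of the problem is [9]. Our comparison is with the argument of [8], the simplest earlier proof known to us. We have not examined the proofs in [9].

We take three ingredients from [8]. The first is that mixing an admissible weight vector with the uniform one preserves admissibility, which is used there to prove that the target set is convex. The second is the choice of weights in (8) below, which mirrors a choice used there to prove that this set is closed. The third is the standard observation that a uniform drift cannot continue forever without crossing any given level when $\sum\lambda[t]=\infty$.

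The trimming rule is the fault-tolerant midpoint from the literature on approximate agreement and clock synchronization. See Dolev et al. [1] and Welch and Lynch [11]. It is classical that this rule halves the spread of the non-faulty values, and Lemma 1 is a form of that counting argument. Here we also use the endpoints of the resulting interval to prove optimality.

The closest convergence argument is that of Sundaram and Gharesifard [10]. They analyze a different algorithm, which filters states but not gradients. With bounded subgradients and vanishing, non-summable step sizes, they prove convergence to the convex hull of the non-faulty agents' minimizers. We follow the same outline of consensus followed by drift toward a target interval. Outside their interval, however, all non-faulty gradients have the same sign. The target set of [8] can be strictly smaller, and outside it the signs can disagree. Lemma 3 supplies the comparison needed to obtain a drift there.

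## 4. BYZANTINE GRADIENT METHOD

We recall the algorithm of [8], allowing subgradients in place of gradients.

**Trim$(\mathcal D)$.** Given a multi-set $\mathcal D$ of at least $2f+1$ reals, let $y_s$ be its $(f+1)$-th smallest element and $y_l$ its $(f+1)$-th largest. Return $\frac12(y_s+y_l)$.

Each non-faulty agent $j$ starts from an arbitrary state $x_j[0]\in\mathbb R$.

**Algorithm SBG** (agent $j$, round $t=0,1,2,\dots$)

- **Step 1.** Choose any subgradient $g_j[t]$ of $h_j$ at $x_j[t]$. Transmit the pair $(x_j[t],g_j[t])$ to every agent.
- **Step 2.** Collect one pair per agent, including $j$ itself, with a default in place of any missing pair. Let $\mathcal D^x_j[t]$ and $\mathcal D^g_j[t]$ be the multi-sets of first and second components.
- **Step 3.** Compute $\widetilde x_j[t]=\mathsf{Trim}(\mathcal D^x_j[t])$ and $\widetilde g_j[t]=\mathsf{Trim}(\mathcal D^g_j[t])$, and set

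$$x_j[t+1]=\widetilde x_j[t]-\lambda[t]\,\widetilde g_j[t]. \tag{3}$$

As in [8], a function $\sum_{i\in\mathcal N}\alpha_ih_i$ is called *valid* if $\boldsymbol\alpha$ is $(\frac1{2k},k)$-admissible. Let $\mathcal C$ be the family of valid functions, and let

$$Y=\bigcup_{p\in\mathcal C}\operatorname*{argmin}_{x\in\mathbb R}p(x),\qquad Dist(x,Y)=\inf_{y\in Y}|x-y|. \tag{4}$$

**Theorem 2.** *In the model of Section 2, under (A1) and (A2), every execution of SBG satisfies:*

- *Consensus:* $\lim_{t\to\infty}(x_i[t]-x_j[t])=0$ *for all $i,j\in\mathcal N$.*
- *Optimality:* $\lim_{t\to\infty}Dist(x_j[t],Y)=0$ *for all $j\in\mathcal N$.*

**Interpretation of Theorem 2.** The two conclusions are exactly those of Theorem 2 of [8], and the hypotheses are weaker. As in [8], the theorem does not assert that an individual state converges. It allows the states to keep moving together near $Y$.

## 5. CORRECTNESS OF THEOREM 2

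Write

$$M[t]=\max_{j\in\mathcal N}x_j[t],\qquad m[t]=\min_{j\in\mathcal N}x_j[t],\qquad \Delta[t]=M[t]-m[t].$$

Each multi-set trimmed by a non-faulty agent consists of the $N$ non-faulty values and at most $f$ others. The following lemma is the only estimate we need on the influence of the faulty agents.

**Lemma 1.** *If $\mathcal D$ consists of $v_1\le\dots\le v_N$ and at most $f$ further reals, then*

$$\frac{v_1+v_k}{2}\ \le\ \mathsf{Trim}(\mathcal D)\ \le\ \frac{v_k+v_N}{2}. \tag{5}$$

*Proof.* It suffices to show that

$$v_1\le y_s\le v_k\le y_l\le v_N .$$

At most $f$ elements of $\mathcal D$ lie below $v_1$, and at most $f$ lie above $v_N$. This gives the outer inequalities. The $k\ge f+1$ elements $v_1,\dots,v_k$ are at most $v_k$, and the $f+1$ elements $v_k,\dots,v_N$ are at least $v_k$. This gives the inner ones. ∎

In particular, a trimmed value lies in $[v_1,v_N]$. By (A1), non-faulty subgradients lie in $[-L,L]$. Thus, for all $j\in\mathcal N$,

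$$\widetilde x_j[t]\le M[t]\qquad\text{and}\qquad|\widetilde g_j[t]|\le L. \tag{6}$$

### 5.1 Asymptotic Consensus

**Lemma 2.** $\lim_{t\to\infty}\Delta[t]=0$.

*Proof.* The interval in (5) is the same for every non-faulty receiver, and its length is $\frac12(v_N-v_1)$. Hence $|\widetilde x_i[t]-\widetilde x_j[t]|\le\frac12\Delta[t]$ and $|\widetilde g_i[t]-\widetilde g_j[t]|\le L$ for $i,j\in\mathcal N$. By (3),

$$\Delta[t+1]\le\tfrac12\Delta[t]+L\lambda[t]. \tag{7}$$

Let $\epsilon>0$. For all large $t$ we have $L\lambda[t]\le\epsilon/2$, and so $\Delta[t+1]-\epsilon\le\frac12(\Delta[t]-\epsilon)$. Therefore $\limsup_t\Delta[t]\le\epsilon$. ∎

### 5.2 Convergence Analysis

Let $\bar h=\frac1N\sum_{i\in\mathcal N}h_i$. Choose one minimizer of each $h_i$. The continuous function $\bar h$ is non-increasing to the left of all these points and non-decreasing to their right, so it has a minimizer $x^*$. By (2), $\bar h$ is valid, and thus $x^*\in Y$.

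**Lemma 3.** *If $c\ge x^*$ and $c\notin Y$, then $\limsup_{t\to\infty}M[t]\le c$.*

*Proof.* Number the non-faulty agents $1,\dots,N$ so that the values $d_i=h_i'(c)$ satisfy $d_1\le\dots\le d_N$. Put $\delta=\frac12(d_1+d_k)$.

We first show that $\delta>0$. Let

$$p=\frac12\,h_1+\frac1{2k}\sum_{i=1}^kh_i. \tag{8}$$

Both $p$ and $\bar h$ give weight at least $\frac1{2k}$ to each of the agents $1,\dots,k$. Hence $\zeta p+(1-\zeta)\bar h$ is valid for every $\zeta\in[0,1]$. Since $c\notin Y$, (F1) shows that $\zeta p'(c)+(1-\zeta)\bar h'(c)$ vanishes for no such $\zeta$. By (F2) it is non-negative at $\zeta=0$, so it is positive at $\zeta=1$. As $d_i\le d_k$ for $i\le k$, we obtain

$$\delta\ge p'(c)>0.$$

Now let $\epsilon>0$. By Lemma 2 and (A2), there is a $T$ such that $\Delta[t]+L\lambda[t]\le\epsilon$ for all $t\ge T$. For each such $t$ there are two cases.

*Case (i): $m[t]\le c$.* By (3) and (6),

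$$M[t+1]\le M[t]+L\lambda[t]\le c+\Delta[t]+L\lambda[t]\le c+\epsilon.$$

*Case (ii): $m[t]>c$.* By (F3), $g_i[t]\ge d_i$ for every $i\in\mathcal N$. So the smallest non-faulty subgradient is at least $d_1$, and the $k$-th smallest is at least $d_k$. Lemma 1 gives $\widetilde g_j[t]\ge\delta$ for every $j\in\mathcal N$. By (3) and (6), $M[t+1]\le M[t]-\delta\lambda[t]$.

In both cases,

$$M[t+1]\le\max\{c+\epsilon,\ M[t]-\delta\lambda[t]\}. \tag{9}$$

By induction, for all $t\ge T$,

$$M[t]\le\max\Big\{c+\epsilon,\ M[T]-\delta\sum_{r=T}^{t-1}\lambda[r]\Big\}.$$

The sum diverges, so $M[t]\le c+\epsilon$ for all large $t$. ∎

*Proof of Theorem 2.* Consensus is Lemma 2. For optimality, define

$$a=\sup\{c\le x^*:c\notin Y\},\qquad b=\inf\{c\ge x^*:c\notin Y\},$$

with $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. Lemma 3 gives $\limsup_tM[t]\le b$.

Next, replace each $h_i(x)$ by $h_i(-x)$, and negate all states and all received values. Since $\mathsf{Trim}(-\mathcal D)=-\mathsf{Trim}(\mathcal D)$, the result is again an execution of SBG, with $-Y$ and $-x^*$ in place of $Y$ and $x^*$. Lemma 3 applied to it gives $\liminf_tm[t]\ge a$.

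By the definition of $a$ and $b$, the set $Y$ contains $(a,b)\cup\{x^*\}$, which is a non-empty interval with endpoints $a$ and $b$. Therefore, for every $j\in\mathcal N$,

$$Dist(x_j[t],Y)\le\max\{0,\ a-m[t],\ M[t]-b\}\longrightarrow0. \qquad ∎$$

## 6. CONSTRAINED OPTIMIZATION

Su and Vaidya [7, 8] also consider a non-empty closed convex constraint set $\mathcal X\subseteq\mathbb R$. The algorithm then applies the projection $P$ onto $\mathcal X$ to the right side of (3), and the target becomes

$$Y_{\mathcal X}=\bigcup_{p\in\mathcal C}\operatorname*{argmin}_{x\in\mathcal X}p(x).$$

Our proof carries over without any estimate of projection errors.

**Corollary 1.** *Under the hypotheses of Theorem 2, the projected algorithm satisfies both conclusions, with $Y_{\mathcal X}$ in place of $Y$.*

*Proof.* Projection does not increase distances, so (7) and Lemma 2 still hold. Let $x^*$ now be a minimizer of $\bar h$ over $\mathcal X$, for example the projection of an unconstrained minimizer. Then $x^*\in Y_{\mathcal X}$.

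To recover Lemma 3, let $c>x^*$ with $c\notin Y_{\mathcal X}$. If $c\notin\mathcal X$, then all of $\mathcal X$ lies below $c$, so $M[t]<c$ for $t\ge1$.

Suppose that $c\in\mathcal X$. Then $\bar h(c)\ge\bar h(x^*)$, and convexity gives $\bar h'(c)\ge0$. A valid function with right derivative zero at $c$ would put $c$ in $Y_{\mathcal X}$. Hence $\delta>0$ as before. Since $P(y)\le\max\{y,c\}$ for every $y$, inequality (9) remains true after projection. The rest of the proof is unchanged. ∎

## 7. DISCUSSION AND FUTURE WORK

The table lists the steps of the proof in [8] and what replaces each of them.

| Step in [8] | In this paper |
|---|---|
| $Y$ is convex and closed (Lemma 1, Proposition 2, Appendix A) | Neither property is invoked. One segment of valid functions suffices. |
| Exact admissible representations of trimmed gradients and states (Lemma 2, Corollary 1) | The counting inequality (5) |
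| Consensus from overlapping weights and a convolution estimate (Proposition 1, Lemma 3) | The halving recursion (7) |
| Summability of $\lambda[t]\Delta[t]$ (Lemma 4) | Not needed |
| An auxiliary sequence, its distance recursion, and the Robbins–Siegmund theorem [3] (Definition 3, Lemma 5) | Not needed |
| Identification of the limiting distance through accumulation points (Lemma 6) | Induction on (9) |

The main saving is in Case (ii) of Lemma 3. Moving gradients to a common argument by Lipschitz continuity, as in [8], costs an error $L\lambda[t]\Delta[t]$ in each round, and square-summability of the step sizes is then used to sum these errors. Moving them to $c$ by monotonicity changes them only in the favorable direction. This is why both hypotheses can be dropped.

The consensus rate of [8] is retained. If $\lambda[t]=1/t$ for $t\ge1$, then (7) shows that $u[t]=t\Delta[t]$ satisfies $u[t+1]\le\frac34u[t]+\frac32L$ for $t\ge2$. Hence $\Delta[t]=O(1/t)$.

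### Open Problems

Two questions raised in [8] are not addressed by our proof.

**Incomplete networks.** Completeness ensures that every non-faulty agent receives the same $N$ non-faulty values, so that the interval in (5) is common to all of them. On a general graph this interval depends on the receiver, and our argument does not determine the best achievable weights.

**Vector arguments.** Lemma 1 and (F3) rely on the order of the real line. In higher dimensions, a partial derivative of a convex function need not be monotone in the other coordinates, so the comparison in Lemma 3 does not apply coordinate by coordinate.
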